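# Opial's property and the existence of iterative methods for common solutions of equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space, a common solution of a monotone equilibrium problem and of the fixed point problem for finitely many nonexpansive mappings can be found by iteration. We ask in which Banach spaces any method can do this. For a separable, reflexive, strictly convex space that is a nontrivial $\ell_q$-sum, we prove that convergent methods depending continuously on the mappings exist for all continuous bifunctions if and only if the space has Opial's property. In $L_p[0,1]$, $1<p<\infty$, $p\ne2$, there is a single equilibrium problem for which no such method converges, even weakly, to a common solution whenever one exists. The same holds for every deterministic method that uses finitely many exact values of the mapping per step. In contrast, in every separable uniformly convex space the nearest common fixed point is the strong limit of one iteration, and the nearest common solution is an iterated double limit.

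*Keywords:* Equilibrium problem; Fixed point; Nonexpansive mapping; Opial's property; Iterated limit

## 1. Introduction

Let $X$ be a real Banach space, $C$ a nonempty closed convex subset of $X$, and $T=(T_1,\dots,T_N)$ a family of nonexpansive self-mappings of $C$. Let $G:C\times C\to\mathbb R$ be a monotone bifunction. Put

$$F(T):=\bigcap_{i=1}^N\operatorname{Fix}(T_i),\qquad \operatorname{EP}(G):=\{x\in C: G(x,y)\ge0\ \ \forall y\in C\}.$$

We are concerned with finding a point of

$$\Omega(T):=F(T)\cap \operatorname{EP}(G),\tag{1}$$

assumed nonempty, and with minimizing a convex function over this set.

In [9], Colao, Marino and Xu solved both problems in a Hilbert space by the scheme

$$x_{n+1}=\epsilon_n\gamma f(x_n)+\beta x_n+\big((1-\beta)I-\epsilon_nA\big)W_nS_{r_n}x_n.\tag{2}$$

Here $S_r$ is the resolvent of $G$, $W_n$ is a $W$-mapping generated by $T$, $f$ is a contraction and $A$ is strongly positive. They observed that earlier arguments, going back to the Banach space paper [1], interchange two limits without justification. Their own proof uses instead the pointwise convergence of a subsequence of $\{W_n\}$ together with Opial's property [16]. Recent diagonal methods for related hierarchical problems, such as [5], also work in Hilbert space.

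Outside Hilbert space the two halves of (1) fit together badly, because resolvents of bifunctions need not be nonexpansive. Two ways around this are in use. Takahashi and Zembayashi [18] replace nonexpansive mappings by relatively nonexpansive ones, which form a different class. Xu [19] and Matsushita and Takahashi [12] keep nonexpansive mappings, in smooth uniformly convex spaces, but project at each step onto subsets of

$$\overline{\operatorname{co}}\,\{z\in C:\ \|z-Tz\|\le t_n\|x_n-Tx_n\|\}.\tag{3}$$

See [10] for the corresponding treatment of (1). Forming (3) requires knowledge of $T$ on all of $C$, so each step conceals a further limit.

This leaves a basic question. Is Opial's property merely convenient in [9], or can (1) be solved by an ordinary iteration in a space such as $L_p$? We prove the following for separable spaces and continuous bifunctions. Continuous methods, finite methods and decomposable spaces are defined in Section 2.

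* In a reflexive strictly convex space with Opial's property, (1) is solved by a finite and continuous method. If the space is decomposable, Opial's property is also necessary for the existence of continuous methods (Theorem 3.1).
* In $L_p[0,1]$, $1<p<\infty$, $p\neq2$, neither a finite nor a continuous method solves (1), even if $N=1$ and $\operatorname{EP}(G)$ is a fixed, known affine subspace. Continuous methods already fail on linear projections of norm one (Theorem 3.2).
* In every uniformly convex space, a finite and continuous method converges strongly to the metric projection of a given point onto $F(T)$. Two iterated limits give the metric projection onto $\Omega(T)$ (Theorem 3.3).

Thus the sets (3) can be dispensed with for the fixed point problem alone, and no smoothness is needed. Once an equilibrium constraint is added, $L_p$ with $p\ne2$ requires exactly two limits.

Counting limits is the viewpoint of the solvability complexity index [2]. Neumann [15] determined the computational strength of the nonexpansive fixed point problem in Hilbert space, where fixed point sets can be approximated from outside in the weak topology. Our lower bounds exploit the failure of such approximation in other spaces. They use Baire's theorem, Opial's periodic example [16], the resisting oracles of [14], and the fact that a cluster point of a binary sequence cannot be found with one limit (cf. [6]).

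## 2. Preliminaries

Throughout, $X$ is separable, $\{y_j\}_{j\ge1}$ is a fixed dense sequence in $C$, $B(a,r)$ is a closed ball, and $t_+=\max\{t,0\}$. By a *bifunction* we mean a continuous function $G:C\times C\to\mathbb R$ such that

$$G(x,x)=0,\qquad G(x,y)+G(y,x)\le0,\qquad G(x,\cdot)\ \text{is convex}.$$

For a nonempty closed convex $D\subset X$, the bifunction

$$G_D(x,y):=\operatorname{dist}(y,D)-\operatorname{dist}(x,D)$$

on $X\times X$ satisfies $\operatorname{EP}(G_D)=D$.

An *objective* is a continuous convex function $\varphi:C\to\mathbb R$ with bounded sublevel sets. It has the *Kadec property* if $p_n\rightharpoonup p$ and $\varphi(p_n)\to\varphi(p)$ imply $p_n\to p$. Examples are the strongly convex functions on a Hilbert space and the norm of a uniformly convex space.

**Definition 2.1.** The space $X$ has *Opial's property* if

$$\limsup_n\|p_n-p\|<\limsup_n\|p_n-y\|\quad\text{whenever } p_n\rightharpoonup p\text{ and }y\ne p.$$

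It is *decomposable* if $X=X_1\oplus X_2$, with nonzero closed subspaces $X_1,X_2$, and

$$\|x_1+x_2\|=\nu(\|x_1\|,\|x_2\|),\qquad x_1\in X_1,\ x_2\in X_2,$$

where $\nu$ is continuous and strictly increasing in each variable.

Hilbert spaces and $\ell_p$, $1<p<\infty$, have Opial's property [16]. Every $\ell_q$-sum of two nonzero spaces, $q<\infty$, is decomposable. In particular, so is $L_p[0,1]$.

**Definition 2.2.** Fix $C$, $G$ and $N$, and let $\mathcal T$ be the set of families $T$ with $\Omega(T)\ne\emptyset$. A *method* is a sequence of maps $x_n:\mathcal T\to X$.

(i) It *solves* (1) if, for every $T\in\mathcal T$, $\{x_n(T)\}$ converges weakly to a point of $\Omega(T)$.

(ii) It is *continuous* if, for each $n$, $x_n(T^k)\rightharpoonup x_n(T)$ whenever $T^k,T\in\mathcal T$ and $T_i^ky\to T_iy$ for all $i$ and $y$.

(iii) It is *finite* if it is produced by a deterministic procedure that asks for exact values $T_iy$ and announces $x_1,x_2,\dots$ in turn, each after finitely many questions. Each action of the procedure may depend in an arbitrary way on the previous answers.

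A method may use $C$, $G$ and the norm without restriction. The scheme (2), with its parameters fixed, is both finite and continuous.

**Lemma 2.3.** *(See [4].) A point $p\in C$ belongs to $\operatorname{EP}(G)$ if and only if $G(y,p)\le0$ for all $y\in C$.*

In particular $\operatorname{EP}(G)$ is closed and convex. If $X$ is strictly convex, then so are $F(T)$ and $\Omega(T)$ (cf. [8]).

**Lemma 2.4.** *(See [7].) Let $X$ be uniformly convex and $S:C\to C$ nonexpansive. If $p_n\rightharpoonup p$ and $\|p_n-Sp_n\|\to0$, then $Sp=p$.*

**Lemma 2.5.** *(See [11, §24].) A pointwise limit of a sequence of continuous real functions on a nonempty compact metric space has a point of continuity. Hence it cannot equal $0$ on one dense set and $1$ on another.*

We shall need a continuous way of choosing approximate minimizers. Let $\psi:C\to\mathbb R$ be continuous and bounded below, with bounded sublevel sets. For $\epsilon>0$ put

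$$M_\epsilon(\psi):=\frac{\sum_jw_jy_j}{\sum_jw_j},\qquad w_j:=2^{-j}\big(\inf\psi+\epsilon-\psi(y_j)\big)_+ .$$

This point lies in $\overline{\operatorname{co}}\{\psi<\inf\psi+\epsilon\}$. Define $M_{\epsilon,n}(\psi)$ in the same way, summing over $j\le n$ and replacing $\inf\psi$ by $\min_{j\le n}\psi(y_j)$. It is a continuous function of $\psi(y_1),\dots,\psi(y_n)$.

**Lemma 2.6.** *We have $M_{\epsilon,n}(\psi)\to M_\epsilon(\psi)$ as $n\to\infty$. If $\psi_k\to\psi$ uniformly, then $M_\epsilon(\psi_k)\to M_\epsilon(\psi)$.*

**Proof.** In both cases the $j$th weight converges to $w_j$ and is at most $2^{-j}\epsilon$. The points of positive weight eventually lie in one fixed sublevel set of $\psi$. Since $\sum_j w_j>0$, dominated convergence gives the result. □

**Lemma 2.7.** *Let $X$ be reflexive and let the objective $\varphi$ have a unique minimizer $x^*$ on a set $\Omega\subset C$. Let $h_k:C\to[0,\infty)$ be continuous functions that vanish on $\Omega$ and satisfy*

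$$k_l\to\infty,\quad p_l\rightharpoonup p,\quad h_{k_l}(p_l)\to0\quad\Longrightarrow\quad p\in\Omega.\tag{4}$$

*Put $b_k:=\inf(\varphi+kh_k)$ and $z_k:=M_{1/k}(\varphi+kh_k)$. Then*

$$b_k\le\varphi(x^*),\qquad b_k\to\varphi(x^*),\qquad \varphi(z_k)\le\varphi(x^*)+1/k,\qquad z_k\rightharpoonup x^*.$$

*If $\varphi$ has the Kadec property, then $z_k\to x^*$.*

**Proof.** Evaluating at $x^*$ gives $b_k\le\varphi(x^*)$. Let $Z_k:=\{\varphi+kh_k<b_k+1/k\}$. On $Z_k$, and hence on its closed convex hull, $\varphi\le\varphi(x^*)+1/k$.

Choose any $p_k\in Z_k$. This sequence is bounded, and $h_k(p_k)\to0$ because $\varphi$ is bounded below. By (4), each of its weak subsequential limits belongs to $\Omega$. By weak lower semicontinuity of $\varphi$, each equals $x^*$. So $p_k\rightharpoonup x^*$ and $\varphi(p_k)\to\varphi(x^*)$. Since $b_k\ge\varphi(p_k)-1/k$, also $b_k\to\varphi(x^*)$.

The choice of $p_k$ was arbitrary. Therefore every closed convex weak neighborhood of $x^*$ eventually contains $Z_k$, and hence $z_k$. Under the Kadec property the same holds for closed balls centered at $x^*$. □

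**Lemma 2.8.** *Let $E$ be a separable reflexive space without Opial's property. There are unit vectors $v_m\rightharpoonup v\ne0$ and functionals $f,f_1,f_2,\ldots\in E^*$ such that $f(v_m)=1$ and $f_l(v_m)=\delta_{lm}$ for all $l,m$, and*

$$\lim_m\|x-v_m\|\ge1\quad\text{for every }x\in E.\tag{5}$$

**Proof.** Take $p_m\rightharpoonup p$ and $y\neq p$ violating Opial's inequality. Pass to a subsequence on which $\limsup_m\|p_m-p\|$ is attained as a limit. By separability, pass to a further one on which $r(x):=\lim_m\|p_m-x\|$ exists for all $x$. Then $r(y)\le r(p)$.

The function $r$ is convex, continuous and coercive, so it attains its minimum. It has a minimizer $q\ne p$, since $y$ is a minimizer whenever $p$ is. Note that $r(q)\ge\|p-q\|>0$. For large $m$ put $v_m:=(p_m-q)/\|p_m-q\|$. Then $v_m\rightharpoonup v:=(p-q)/r(q)$ and

$$\lim_m\|x-v_m\|=r\big(q+r(q)x\big)/r(q)\ge1.$$

The vectors $w_m:=v_m-v$ are weakly null and $\lim_m\|w_m\|\ge1$. By the Bessaga–Pełczyński selection principle [3], we may assume that they form a basic sequence. The closed spans of its tails intersect in $\{0\}$. So, after discarding finitely many terms, $v$ is not in the closed span of $\{w_m\}$. The Hahn–Banach theorem now gives $f,f_l$ with $f(v)=1$, $f(w_m)=0$, $f_l(v)=0$ and $f_l(w_m)=\delta_{lm}$. □

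Given unit vectors $v_m$, we shall use the mappings

$$P_mx:=\big(1-\|x-v_m\|\big)_+v_m.\tag{6}$$

Each $P_m$ is a nonexpansive retraction onto the segment $[0,v_m]$. Under (5), $P_m\to0$ pointwise.

## 3. Main results

**Theorem 3.1.** *Let $X$ be a separable, reflexive, strictly convex Banach space. Consider the following statements.*

(a) *$X$ has Opial's property.*

(b) *For all $C$, $G$, $N$ and every strictly convex objective $\varphi$, some finite and continuous method converges weakly, for every $T\in\mathcal T$, to the minimizer of $\varphi$ on $\Omega(T)$. The convergence is strong if $\varphi$ has the Kadec property.*

(c) *For $C=X$, $N=1$ and every $G$, some continuous method solves* (1).

(d) *For $C=X$, $N=1$, $G=0$ and every $u\in X$, some continuous method solves* (1) *and satisfies*
$$\|x_n(T)-u\|\le\operatorname{dist}(u,F(T))+1/n\quad\text{for all }n\text{ and }T.$$

*Then* (a) ⇒ (b) ⇒ (c) *and* (a) ⇔ (d). *If $X$ is decomposable, all four statements are equivalent.*

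The inequality in (d) is the characteristic feature of hybrid projection methods such as that of [13].

**Proof.** Steps 1 and 2 do not use decomposability. Steps 3–6 prove (c) ⇒ (a).

**Step 1.** (a) implies (b) and (d), and (b) implies (c).

*Proof of Step 1.* Define

$$h_n(p):=\max_{i\le N,\ j\le n}\ \max\big\{0,\ \|T_iy_j-p\|-\|y_j-p\|,\ G(y_j,p)\big\},$$

$$x_n(T):=M_{1/n}(\varphi+nh_n).\tag{7}$$

Only the $nN$ values $T_iy_j$ enter (7). If each of them changes by at most $\delta$, then $h_n$ changes uniformly by at most $\delta$. So the method is finite and, by Lemma 2.6, continuous.

The functions $h_n$ vanish on $\Omega(T)$. To check (4), let $k_l\to\infty$, $p_l\rightharpoonup p$ and $h_{k_l}(p_l)\to0$. The function $r(x):=\limsup_l\|x-p_l\|$ is continuous, and $r(T_iy_j)\le r(y_j)$ for all $i,j$. By density $r(T_ip)\le r(p)$, and Opial's property gives $T_ip=p$. Moreover $G(y_j,p)\le0$ for all $j$, because $G(y_j,\cdot)$ is weakly lower semicontinuous. By density and Lemma 2.3, $p\in\operatorname{EP}(G)$.

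Now Lemma 2.7 gives (b). Applied with $\varphi=\|\cdot-u\|$, which has a unique minimizer on $F(T)$, it gives (d). Finally, (c) follows from (b) with $\varphi=\|\cdot\|^2$.

**Step 2.** (d) implies (a).

*Proof of Step 2.* Under (d),

$$\operatorname{dist}(u,F(T))=\sup_n\big(\|x_n(T)-u\|-1/n\big).$$

So this distance is lower semicontinuous along pointwise convergent sequences in $\mathcal T$.

Suppose that (a) fails, and take $v_m\rightharpoonup v$ from Lemma 2.8. Since $X^*$ is separable, the norm is Fréchet differentiable on a dense set [17, Chapter 2]. Choose a point $e$ of this set with $\|e-v\|<\|v\|/2$, and let $e^*$ be the derivative there. Then $e^*(v)\ge\|e\|-\|e-v\|>0$. Uniformly in $m$,

$$\|te-v_m\|=\|te\|-e^*(v_m)+o(1)\qquad(t\to\infty).$$

Hence $u:=te$ satisfies $\limsup_m\|u-v_m\|<\|u\|$ if $t$ is large. But $P_m$ fixes $v_m$, and $P_m$ tends pointwise to the zero mapping, whose fixed point set is $\{0\}$. This contradicts lower semicontinuity.

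From now on $X=X_1\oplus X_2$ is decomposable and fails Opial's property. If both summands had the property, then so would $X$: pass to a subsequence on which the left side of Opial's inequality is attained and all the component distances converge, and use the strict monotonicity of $\nu$. We may therefore take $v_m,f,f_l$ from Lemma 2.8 with $E=X_1$.

Let $\Delta$ be the compact metrizable space of all subsets of $\{1,2,\dots\}$, with the product topology. For $z=\{m_1<m_2<\cdots\}\in\Delta$, finite or infinite, put $m_0:=0$, $a_0:=0$ and

$$\eta_k:=3^{-m_k},\qquad a_k:=a_{k-1}+\eta_{k-1}v_{m_k},\qquad a(z):=\sum_{k\ge1}\eta_{k-1}v_{m_k}.$$

For $x\in X_1$ define

$$\lambda_k(x):=\min\big\{\eta_{k-1},\ (\eta_{k-1}+3\eta_k-\|x-a_k\|)_+\big\},\qquad S_zx:=\sum_{k\ge1}\lambda_k(x)v_{m_k}.$$

The sums run over those $k$ for which $m_k$ exists, and they converge absolutely.

**Step 3.** $S_z$ is nonexpansive and $\operatorname{Fix}(S_z)=\{a(z)\}$.

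*Proof of Step 3.* Let $I_k:=B(a_k,3\eta_k)$ and $O_k:=B(a_k,\eta_{k-1}+3\eta_k)$. The function $\lambda_k$ is $1$-Lipschitz, equals $\eta_{k-1}$ on $I_k$, and vanishes outside $O_k$. Since $3\eta_{k+1}\le\eta_k$,

$$O_{k+1}\subset B(a_k,2\eta_k+3\eta_{k+1})\subset I_k\subset O_k.\tag{8}$$

So the sets $O_k\setminus I_k$ are pairwise disjoint.

Fix $x,y\in X_1$, and let $\tau_k$ be the measure of the set of $t\in[0,1]$ with $x+t(y-x)\in O_k\setminus I_k$. Off this set the Lipschitz function $t\mapsto\lambda_k(x+t(y-x))$ takes only two values, so its derivative vanishes almost everywhere there. Therefore

$$\|S_zx-S_zy\|\le\sum_k|\lambda_k(x)-\lambda_k(y)|\le\|x-y\|\sum_k\tau_k\le\|x-y\|.$$

By (8), $a(z)$ lies in every $I_k$, so it is a fixed point. Conversely, let $x=S_zx$, and suppose that $k$ is the first index with $\lambda_k(x)<\eta_{k-1}$. Then $x\notin I_k$, so $\lambda_j(x)=0$ for $j>k$. Thus $x=a_{k-1}+\lambda_k(x)v_{m_k}$ and $\|x-a_k\|=\eta_{k-1}-\lambda_k(x)$. It follows that

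$$\lambda_k(x)=\min\{\eta_{k-1},\ \lambda_k(x)+3\eta_k\}>\lambda_k(x),$$

which is absurd. Hence $x=a(z)$.

**Step 4.** For each $x\in X_1$, the map $z\mapsto S_zx$ is continuous on $\Delta$.

*Proof of Step 4.* The first $k$ terms of $S_zx$ depend only on $m_1,\dots,m_k$. The remaining terms have total norm at most $\frac32\eta_k\le\frac32 3^{-k}$. This proves continuity at every infinite $z$.

Let $z$ have exactly $k$ elements, and let $z'\to z$ with $z'\ne z$. Eventually the first $k$ elements of $z'$ are those of $z$, and its next element $m$ tends to infinity. Then

$$\|S_{z'}x-S_zx\|\le\Big(\eta_k+3^{1-m}-\eta_k\Big\|\frac{x-a_k}{\eta_k}-v_m\Big\|\Big)_++\frac32\,3^{-m},$$

and the right side tends to $0$ by (5).

**Step 5.** For each finite $\sigma\in\Delta$ there is a continuous affine function $L_\sigma$ on $X_1$ with

$$L_\sigma(a(\sigma))=0,\qquad L_\sigma(a(z))\ge1\quad\text{for all }z\in\Delta\setminus\{\sigma\}.$$

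*Proof of Step 5.* Note that $f_l(a(z))$ equals $3^{-m_{k-1}}$ if $l=m_k$, and $0$ if $l\notin z$. In particular it lies in $[0,1]$ and depends only on $z\cap[1,l]$.

Let $s:=\max(\sigma\cup\{0\})$ and $\theta:=3^{-s}/4$. Put $\varepsilon_l:=-1$ for $l\in\sigma$ and $\varepsilon_l:=1$ otherwise, and set

$$L(x):=\sum_{l=1}^s\varepsilon_l\theta^lf_l\big(x-a(\sigma)\big)+\Big[f(x)-\sum_{l=1}^sf_l(x)\Big].$$

At $x=a(z)$ the bracket equals $\sum_{l>s}f_l(a(z))\ge0$. In particular $L(a(\sigma))=0$.

Let $z\ne\sigma$. If $z\cap[1,s]=\sigma$, the first sum vanishes and the bracket is at least $3^{-s}=4\theta$. Otherwise, let $l\le s$ be the first place at which $z$ and $\sigma$ differ. In the first sum, the terms before the $l$th vanish and the $l$th is at least $3^{-s}\theta^l=4\theta^{l+1}$. The later terms have total absolute value at most $2\theta^{l+1}$. In both cases $L(a(z))\ge2\theta^{s+1}$. Take $L_\sigma:=L/(2\theta^{s+1})$.

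**Step 6.** Statement (c) fails.

*Proof of Step 6.* Choose a nonzero $g\in X^*$ that vanishes on $X_1$. For finite $\sigma$, let $\pi(\sigma)\in\{0,1\}$ be the parity of its cardinality. Writing points of $X$ as $x+y$ with $x\in X_1$ and $y\in X_2$, define

$$D:=\big\{x+y:\ |g(y)-\pi(\sigma)|\le L_\sigma(x)\ \text{for all finite }\sigma\big\},\qquad T_z(x+y):=S_zx+y.$$

The set $D$ is closed and convex. By Step 3 and the monotonicity of $\nu$, $T_z$ is nonexpansive and $\operatorname{Fix}(T_z)=a(z)+X_2$.

By Step 5, if $z$ is infinite then $a(z)\in D$. If $z$ is finite, then $a(z)+y\in D$ exactly when $g(y)=\pi(z)$. So for $G=G_D$ every $T_z$ belongs to $\mathcal T$, and $g=\pi(z)$ on $\Omega(T_z)$ when $z$ is finite.

Suppose that a continuous method solves (1). By Step 4 the functions $z\mapsto g(x_n(T_z))$ are continuous. Their pointwise limit is $0$ on the finite sets of even cardinality and $1$ on those of odd cardinality. Both collections are dense in $\Delta$, contrary to Lemma 2.5. □

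In $L_p$ the obstruction survives for discontinuous methods with exact evaluations. For continuous methods it occurs already with linear data.

**Theorem 3.2.** *Let $X=C=L_p[0,1]$, where $1<p<\infty$ and $p\ne2$, and let $N=1$. There is a closed affine subspace $D$ of $X$ such that, for $G=G_D$:*

(i) *no finite method solves* (1);

(ii) *no continuous method solves* (1), *even if $\mathcal T$ is restricted to linear projections of norm one.*

**Proof.**

**Step 1.** In $E:=L_p[0,1]$ there are unit vectors $v_m$, norm-one functionals $v_m^*$ and a functional $f$ such that $f(v_m)=v_m^*(v_m)=1$ and, for every $x\in E$,

$$v_m^*(x)\to0,\qquad P_mx=0\ \text{ for all large }m.\tag{9}$$

*Proof of Step 1.* Let $v$ be the $1$-periodic function equal to $a$ on $[0,\frac13)$ and to $-b$ on $[\frac13,1)$. Here $a,b>0$ are chosen so that $a^{p-1}=2b^{p-1}$ and $\int_0^1|v|^p=1$. Then $|v|^{p-2}v$ has mean zero, while $\int_0^1v=(a-2b)/3\ne0$ because $p\ne2$. Put

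$$v_m(t):=v(mt),\qquad v_m^*(x):=\int_0^1x\,|v_m|^{p-2}v_m,\qquad f(x):=\int_0^1x\Big/\int_0^1v.$$

For step functions $x$, and then for all $x\in E$ by density, we have $v_m^*(x)\to0$ and

$$\|x-v_m\|^p\to\int_0^1\!\!\int_0^1|x(t)-v(\tau)|^p\,d\tau\,dt.$$

The strictly convex function $c\mapsto\int_0^1|c-v|^p$ has derivative $0$ and value $1$ at $c=0$. So the last limit exceeds $1$ if $x\neq0$. Since also $P_m0=0$, (9) follows from (6).

**Step 2.** Construction of $D$ and of the mappings.

Identify $X$ isometrically with the $\ell_p$-sum of copies of $E$ indexed by a symbol $*$ and by the pairs $(i,j)$, $i\in\{0,1\}$, $j\ge1$. We call the pairs *blocks*, and call $\{(i,j):j\ge1\}$ the $i$th *row*. Put $g(x):=f(x_*)$ and

$$D:=\big\{x:\ f(x_{0,j})=2^{-j}(1-g(x)),\ \ f(x_{1,j})=2^{-j}g(x)\ \text{ for all }j\big\}.$$

Suppose that some blocks are declared *active*, each with a label $m=m(i,j)$. Let $T$ act as the identity on the coordinate $*$, as $P_m$ on each active block, and as $0$ on the other blocks. Then $T$ is a nonexpansive self-mapping of $X$, and the following hold.

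(A) If row $i$ is entirely active, then $\Omega(T)\ne\emptyset$. Indeed, take $g(x)=i$, $x_{i,j}=2^{-j}v_{m(i,j)}$ and $x_{1-i,j}=0$.

(B) If row $1-i$ contains an inactive block, then $g=i$ on $\Omega(T)$. Indeed, every fixed point vanishes on that block.

**Step 3.** Assertion (i) holds.

*Proof of Step 3.* Suppose that a finite method solves (1). We construct $T$ while its procedure runs, starting with no active blocks and in *phase* $0$.

We answer each question with the mapping defined by the blocks that are active at that moment. In phase $i$, after every question or announcement, we activate the first inactive block of row $i$. By (9), we can choose its label $m$ so that $P_m$ vanishes at the corresponding component of every point asked about so far. Thus no earlier answer is ever changed. We pass from phase $i$ to phase $1-i$ whenever an iterate with $|g(x_n)-i|<\frac13$ is announced.

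At each moment the answers are consistent with some member of $\mathcal T$, since one row could be completed by the same rule. Hence the procedure always has a next action, and infinitely many blocks are activated. By (A), the resulting mapping $T$ belongs to $\mathcal T$. All our answers are values of $T$, so the announced points are the iterates $x_n(T)$.

If the phase changes infinitely often, then $\{g(x_n(T))\}$ diverges. If there is a last phase $i$, then $g=i$ on $\Omega(T)$ by (B), whereas $|g(x_n(T))-i|\ge\frac13$ for all large $n$. In neither case does the method converge weakly to a point of $\Omega(T)$.

**Step 4.** Assertion (ii) holds.

*Proof of Step 4.* In Step 2 replace $P_m$ by the linear projection $x\mapsto v_m^*(x)v_m$. Then $T$ is a linear projection of norm one, and (A) and (B) remain true.

For $z\in\{0,1\}^{\mathbb N}$, let $m(i,j)$ be the position of the $j$th occurrence of $i$ in $z$. If there is no such occurrence, put $m(i,j)=\infty$ and leave the block inactive. The resulting projection $T_z$ belongs to $\mathcal T$ by (A).

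Each $m(i,j)$ is a continuous function of $z$ with values in $\mathbb N\cup\{\infty\}$. By (9) and dominated convergence over the blocks, $z\mapsto T_zx$ is continuous for each $x$. If $z$ is eventually equal to $i$, then $g=i$ on $\Omega(T_z)$ by (B). For each $i$ these sequences are dense. So a continuous method solving (1) would contradict Lemma 2.5, applied to $z\mapsto g(x_n(T_z))$. □

The last theorem shows that it is the combination of the two problems that causes the obstruction, and that one further limit removes it.

**Theorem 3.3.** *Let $X$ be a separable uniformly convex Banach space, and fix $C$, $N$ and $u\in X$.*

(i) *For every $G$ there are maps $x_{k,n}:\mathcal T\to C$, each continuous and using finitely many values of $T$, such that $\lim_k\lim_nx_{k,n}(T)$ exists in norm and is the point of $\Omega(T)$ nearest to $u$.*

(ii) *For $G=0$ there is a finite and continuous method that converges strongly, for every $T\in\mathcal T$, to the point of $F(T)$ nearest to $u$.*

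**Proof.** By translation we may assume that $u=0$. Write $x^*$ for the point in question.

**Step 1.** Assertion (i) holds.

*Proof of Step 1.* Put

$$h_k(p):=\max_{i\le N,\ j\le k}\max\{\|p-T_ip\|,\ G(y_j,p)\},\qquad \psi_k:=\|\cdot\|+kh_k,$$

and $x_{k,n}:=M_{1/k,n}(\psi_k)$. This point depends continuously on the values $T_iy_j$, $j\le n$. Lemmas 2.3 and 2.4 give (4), and Lemmas 2.6 and 2.7 give the two limits.

Now let $G=0$ and $F:=F(T)$. By Lemma 2.7, the numbers $b_l:=\inf\psi_l$ satisfy

$$b_l\le\|x^*\|,\qquad b_l\to\|x^*\|.\tag{10}$$

Also $b_{l,n}:=\min_{j\le n}\psi_l(y_j)\to b_l$ as $n\to\infty$.

Enumerate as $V_1,V_2,\dots$ the formal expressions obtained from $I$ by the operations $V\mapsto T_iV$ and $(V,V')\mapsto\frac12(V+V')$. For $y\in C$ put

$$\rho_n(y):=\max_{j\le n}\|V_jy-y\|,\qquad\rho(y):=\lim_n\rho_n(y).$$

**Step 2.** $\operatorname{dist}(y,F)\le\rho(y)\le2\operatorname{dist}(y,F)$.

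*Proof of Step 2.* Each $V_j$ is nonexpansive and fixes $F$ pointwise, which gives the second inequality. For the first we use a classical nearest point argument (cf. [8]). The closure $K$ of $\{V_jy:j\ge1\}$ is convex, is invariant under every $T_i$, and lies in $B(y,\rho(y))$. Let $q$ be the unique point of $K$ nearest to $x^*$. Since $T_iq\in K$ and $\|T_iq-x^*\|\le\|q-x^*\|$, we have $T_iq=q$ for all $i$. Thus $K$ meets $F$.

**Step 3.** Let $\delta$ be the modulus of convexity of $X$. For $y\in C$ and $k,l\ge1$ put $R:=\|y\|+\rho(y)$ and

$$e(y,k,l):=\rho(y)+\frac Rk+\frac{2}{\delta(1/k)}\,|R-b_l|.\tag{11}$$

Then $\|y-x^*\|\le e(y,k,l)$, and $\inf_{j,k,l}e(y_j,k,l)=0$.

*Proof of Step 3.* By Step 2 there is $q\in F$ with $\|q-y\|\le\rho(y)$. Then $\|x^*\|\le\|q\|\le R$. By (10) and the convexity of $F$, $\|(q+x^*)/2\|\ge b_l$.

If $\|q-x^*\|>R/k$, uniform convexity gives $R-b_l\ge R\,\delta(1/k)$. In that case

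$$\|q-x^*\|\le2R\le\frac{2(R-b_l)}{\delta(1/k)}.$$

This proves the first assertion. For the second, fix $k$, let $y\to x^*$ through $\{y_j\}$ and let $l\to\infty$. By Step 2 and (10), $e(y,k,l)\to\|x^*\|/k$. Since $k$ is arbitrary, the infimum is $0$.

**Step 4.** Assertion (ii) holds.

*Proof of Step 4.* List the triples $(y_j,k,l)$ so that each occurs infinitely often. For the $s$th triple, let $c_s$ be its first entry and $e_s$ the number (11). Let $e_{s,n}$ be obtained from $e_s$ by replacing $\rho$ with $\rho_n$ and $b_l$ with $b_{l,n}$ throughout. Then

$$\lim_ne_{s,n}=e_s,\qquad\|c_s-x^*\|\le e_s,\qquad\liminf_se_s=0.\tag{12}$$

Let $Q_{s,n}$ be the radial retraction onto the ball $B(c_s,\,2e_{s,n}+1/s)$, and define

$$x_n(T):=Q_{1,n}Q_{2,n}\cdots Q_{n,n}\,y_1.$$

Each $e_{s,n}$ uses finitely many values of $T$ and is continuous under pointwise convergence of $T$. So the method is finite and continuous.

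Fix $J$. For all large $n$ and all $s\le J$, the ball defining $Q_{s,n}$ has radius at least $2e_s$. If such a $Q_{s,n}$ moves a point $w$, then $\|w-c_s\|>2e_s$, whence

$$\|w-x^*\|>e_s\ge\|c_s-x^*\|.$$

As $Q_{s,n}w$ lies on the segment $[w,c_s]$, we get $\|Q_{s,n}w-x^*\|\le\|w-x^*\|$. Thus $Q_{1,n},\dots,Q_{J-1,n}$ do not increase the distance to $x^*$. Every value of $Q_{J,n}$ lies within $2e_{J,n}+1/J+e_J$ of $x^*$. Therefore

$$\limsup_n\|x_n(T)-x^*\|\le3e_J+1/J.$$

By (12) the right side can be made arbitrarily small. □

**Remark 3.4.** The space $X\oplus_2\mathbb R$ is decomposable, and it has Opial's property exactly when $X$ does. Hence a separable, reflexive, strictly convex space $X$ has Opial's property if and only if statement (c) holds in $X\oplus_2\mathbb R$. We have not decided whether (c) implies (a) in spaces that are not decomposable.

**Remark 3.5.** The proof of (c) ⇒ (a) also excludes discontinuous procedures that prescribe a positive tolerance for each evaluation and must converge for all errors within the tolerances. Indeed, $\Delta$ is compact and zero-dimensional, so each map $z\mapsto T_zy$ has a locally constant approximation within any tolerance. If the questions are answered with these approximations, every iterate is a locally constant function of $z$, and Step 6 applies unchanged.

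**Remark 3.6.** For $1<p<\infty$, the point of $\Omega(T)$ nearest to a given point is the strong limit of a single finite and continuous iteration in $\ell_p$. In $L_p[0,1]$ this holds for all data if and only if $p=2$. For $p\ne2$ and the bifunction of Theorem 3.2, no diagonal of the double sequence in Theorem 3.3(i) converges to a solution for all $T\in\mathcal T$, even if the diagonal is chosen adaptively by a finite procedure. Our positive results establish the existence of methods, and we make no claim about their efficiency.
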